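# THE LIMITS OF MIXING ON BI-DIRECTED PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Di Summa and Wolsey considered generalized mixing sets whose $\ell$ continuous variables are linked by a bi-directed path. In two special cases they obtained the convex hull from mixing relaxations, and they asked whether a description by simpler sets exists in general. We show that mixing relaxations, however they are formed from the linear constraints, do not give the convex hull even for $\ell=2$, and that $\log_2\ell$ successive rounds of mixing can be necessary.

We then allow all cuts from disjunctions with $\tau$ terms. For paths with finite bounds and $O(\ell)$ integer variables, and for a fixed number $r$ of rounds, $\log\tau=\Omega(\ell^{1/r})$ is necessary in the worst case and $\log\tau=O(\ell^{1/r}\log\ell)$ is sufficient. The lower bounds on rounds and terms extend to discrete lot-sizing with sales and stock upper bounds. If difference constraints on the integer variables are allowed, one round of mixing cuts, or of cuts with polynomially many terms, can leave an integrality gap of $\Omega(\log\ell/\log\log\ell)$.

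**Key words.** Mixed-integer programming, mixing sets, disjunctive cuts, rank, lot-sizing.

**AMS subject classifications.** 90C11, 90C57.

## 1. Introduction

A common way of strengthening a mixed-integer formulation is to aggregate its constraints until a mixing set appears, and then to add the inequalities of Günlük and Pochet [11]. This works particularly well for *network-dual sets* [2], in which every constraint bounds one variable or the difference of two variables. When no constraint contains two continuous variables, it yields the convex hull [2, 3].

Di Summa and Wolsey [10] took the next step by linking the continuous variables along a path:

$$
Z:\qquad
\begin{aligned}
&s_t-x_i^t\ge b_i^t, && t\in[\ell],\ i\in[m_t], &&(1)\\
&s_t-y_j^t\le c_j^t, && t\in[\ell],\ j\in[n_t], &&(2)\\
&l_t\le s_t-s_{t-1}\le u_t, && t\in[\ell], &&(3)\\
&z=(x,y)\in\mathbb Z^M. && &&(4)
\end{aligned}
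$$

Here $s_0=0$, the data are rational, and some of the bounds (3) may be absent. They proved that mixing relaxations describe $\operatorname{conv}(Z)$ if there are no constraints (2), or if all the integer variables are attached to $s_\ell$. For the general case they found a facet that did not appear to be a mixing inequality, and asked whether $\operatorname{conv}(Z)$ is nevertheless an intersection of simpler sets. Optimization over network-dual sets is now known to be strongly polynomial, as shown by Zambelli [13], who lists their description in the original variables as an open problem.

We determine how far the approach of [10] can be pushed. We admit every mixing relaxation that is valid for the linear constraints, with any number of rows. We also admit every cut that follows from a disjunction with $\tau$ terms, and we allow both operations to be repeated. For the two cases solved in [10], one round suffices, of mixing cuts or of cuts with $M+1$ terms. For the general set we prove the following.

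(i) One round of mixing fails already for sets shaped like the example of [10, §5], with $\ell=2$. With $2n$ integer variables, it can underestimate $s_1-s_2$ at a given $z$ by a factor $n$.

(ii) With $M\le3\ell$, at least $\log_2\ell$ rounds of mixing can be necessary.

(iii) Rounds with $2^{k_1},\dots,2^{k_r}$ terms can fail when $\ell=2^{r+1}r!\,k_1\cdots k_r$. For finite bounds (3), rounds with $(M+2\ell)^{11k_1},\dots,(M+2\ell)^{11k_r}$ terms always succeed when $\ell<(k_1+1)\cdots(k_r+1)$.

(iv) With additional difference constraints on $z$, one round of mixing cuts, or of cuts with polynomially many terms, can leave an integrality gap of $\Omega(\log\ell/\log\log\ell)$.

Taking $r=1$ in (iii) gives a negative answer to the question of [10] whenever "simpler" refers to relaxations whose convex hulls follow from disjunctions with $2^{o(\ell)}$ terms.

The closest earlier work is the following. Dash and Günlük [6] introduced a mixing closure for general mixed-integer sets and exhibited a set whose valid inequalities need long mixing proofs. Dey [8] proved a logarithmic lower bound on the split rank of mixing inequalities, which in our setting all take a single round. Exponentially large disjunctions are known to be necessary for general mixed-integer sets [5] and for corner polyhedra [1]. Dey and Shah [9] showed that branch-and-bound trees for uncapacitated lot-sizing can be exponentially large. We use a product of small gadgets, as they do. Their bound concerns a single tree, however, whereas in a closure every cut may use its own disjunction.

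Section 2 defines the two closures, and §3 proves (i). In §4 we prove (ii), the lower bound in (iii), and (iv), and we give an application to lot-sizing. The upper bound in (iii) is proved in §5, and §6 lists some open questions.

We write $[n]=\{1,\dots,n\}$ and denote the linear relaxation of $Z$ by $P$. A point is *mixed-integer* if its $z$-part is integer. An *integral function* is an affine function of $z$ with integer coefficients and integer constant term. A subset of the $z$-space is identified with the cylinder over it. Logarithms are to base 2.

## 2. Mixing cuts and disjunctive cuts

A *difference set* is a polyhedron defined by inequalities $z_i-z_j\le\beta$ or $\pm z_i\le\beta$ with integer right-hand sides.

**Proposition 2.1.** ([2]; see [10, Proposition 2.3]) *If $N$ is a network-dual set and $E$ is a difference set, then $\operatorname{conv}(N\cap E)=\operatorname{conv}(N)\cap E$.*

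Let $Q$ be a convex set in the $(s,z)$-space. A *mixing relaxation* of $Q$ is a system

$$W\ge\psi_i+f_i,\qquad i\in[m],$$

that is valid for $Q$, where $W$ is any affine function of $(s,z)$, the $\psi_i$ are integral functions, and $0<f_i\le1$. A *mixing cut* is obtained by substituting $W$ and the $\psi_i$ into a valid inequality for the mixing set $\{(w,\xi)\in\mathbb R\times\mathbb Z^m:w\ge\xi_i+f_i,\ i\in[m]\}$. Lower bounds on $W$ and reversed mixing sets are special cases. We denote by $\mathcal M(Q)$ the set of points of $Q$ that satisfy all mixing cuts.

**Proposition 2.2.** [11] *The mixing cuts of a relaxation are implied by the following inequalities, one for each nonempty subset of rows with distinct $f_i$. Number the chosen rows so that $f_1<\dots<f_m$, and put $f_0=f_m-1$, $\mu_i=f_i-f_{i-1}$ and $\rho_i=W-\psi_i-f_i$. The inequality is*

$$\alpha:=\sum_{i}\mu_i\rho_i-\frac12\Big(1-\sum_i\mu_i^2\Big)\ge0.\tag{5}$$

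This is inequality (6) of [10], written in terms of the slacks $\rho_i$. Note that $\sum_i\mu_i=1$, and that $\rho_{i-1}-\rho_i-\mu_i$ is an integral function for every $i$, where $\rho_0=\rho_m$.

A *$\tau$-term cut* for $Q$ is a linear inequality that is valid for each of $Q\cap K_1,\dots,Q\cap K_\tau$, where the $K_j$ are convex subsets of the $z$-space that cover the mixed-integer points of $Q$. For instance, an inequality proved by a branch-and-bound tree with $\tau$ leaves, using arbitrary split disjunctions, is a $\tau$-term cut. We denote by $\mathcal D_\tau(Q)$ the set of points of $Q$ that satisfy all $\tau$-term cuts. A *round* is one application of $\mathcal M$ or $\mathcal D_\tau$.

**Lemma 2.3.** *Let $\Phi$ be an affine map between two mixed-integer spaces whose $z$-components are integral functions. If $\Phi(Q')\subseteq Q$, then $\Phi(\mathcal M(Q'))\subseteq\mathcal M(Q)$ and $\Phi(\mathcal D_\tau(Q'))\subseteq\mathcal D_\tau(Q)$.*

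*Proof.* Composing a cut for $Q$ with $\Phi$ gives a cut of the same kind for $Q'$. ∎

**Lemma 2.4.** *Suppose that $(\bar s,\bar z)\in Q$ violates a mixing cut. Then it violates one from a relaxation in which the numbers $\psi_i(\bar z)$ are distinct modulo 1. If $D\bar z$ is integer for a positive integer $D$, this cut is a $D$-term cut.*

*Proof.* Group the rows by the value of $\psi_i(\bar z)$ modulo 1, and keep in each group a row $j$ maximizing $\psi_j(\bar z)+f_j$. Any other row $i$ of the group has $\psi_i(\bar z)=\psi_j(\bar z)+\kappa_i$, with $\kappa_i$ integer and $\kappa_i+f_i\le f_j$. Setting $\xi_i=\xi_j+\kappa_i$ maps the smaller mixing set into the original one. Hence a point satisfying all cuts of the smaller relaxation would satisfy all cuts of the original one. This proves the first statement.

If $D\bar z$ is integer, at most $D$ rows are kept. For each of them let

$$K_j=\{z:\psi_i(z)-\psi_j(z)\le\lfloor f_j-f_i\rfloor\text{ for all kept } i\}.$$

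These sets cover $\mathbb Z^M$. On $Q\cap K_j$ the vector $(W,\psi)$ lies in the polyhedron given by $w\ge\xi_j+f_j$ and $\xi_i-\xi_j\le\lfloor f_j-f_i\rfloor$. That polyhedron is the convex hull of its points with $\xi$ integer, and these belong to the mixing set. ∎

## 3. Two continuous variables

Let $n\ge2$ and $\delta=1/(6n)$. Consider the set

$$s_1-x_k\ge\frac kn+\delta-1,\quad s_2-y_k\le\frac kn,\quad x_k,y_k\in\mathbb Z\quad(k\in[n]),\qquad s_1-s_2\ge0.\tag{6}$$

For $n=2$ it differs from the example of [10, §5] only in the right-hand sides.

**Proposition 3.1.** *The inequality $s_1-s_2\ge\delta\sum_k(x_k-y_k)$ is valid for (6). The set $\mathcal M(P)$ contains a point at which its left-hand side is $\delta^2$ and its right-hand side is $n\delta^2$.*

*Proof.* At a feasible point, $[s_2,s_1]$ contains the interval $(j+k/n,\ j+k/n+\delta)$ for every $k$ and every integer $j$ with $y_k\le j<x_k$. These intervals are pairwise disjoint, which proves validity.

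Let $\xi_k,\zeta_k,w$ be the slacks of the three types of constraints in (6). Together with $s_2$ they form an affine coordinate system, and

$$x_k-y_{k'}=w-\xi_k-\zeta_{k'}+1-\delta+(k'-k)/n.$$

Put $e=(1-\delta)^2/2\ge\frac12-\delta$. Define our point by $\bar s_2=0$, $\bar w=\delta^2$ and $\bar\xi_k=\bar\zeta_k=e$ for all $k$; bars denote values at this point. Then

$$\bar x_k-\bar y_{k'}=\delta+(k'-k)/n,\tag{7}$$

so the two sides of the inequality have the stated values.

Suppose that the point violates (5). By Lemma 2.4 we may assume that the $\psi_i$ have distinct linear parts. Since $\rho_i\ge0$ on $P$, we can write $\rho_i=A_i\xi+B_i\zeta+C_iw+C_i'$ with nonnegative coefficients. The differences $\rho_i-\rho_j$ involve only $z$ and have integer coefficients. Hence the vectors $(A_i,B_i)$ are distinct and differ by integer vectors, and $\|A_i\|_1-\|B_i\|_1$ does not depend on $i$.

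Subtract from these vectors their componentwise minimum, obtaining distinct vectors $V_i\in\mathbb Z_+^{2n}$. The numbers $N_i=\|V_i\|_1$ all have the same parity, and $\bar\rho_i\ge eN_i$.

*Case 1: the $N_i$ are odd.* At most $2n$ rows have $N_i=1$. Let $\nu$ be the sum of $\mu_i$ over the other rows. Then $\sum_i\mu_i^2\ge(1-\nu)^2/(2n)\ge(1-2\nu)/(2n)$. Therefore

$$\sum_i\mu_i\bar\rho_i\ge e(1+2\nu)\ge\frac12-\frac{1-2\nu}{4n}\ge\frac12\Big(1-\sum_i\mu_i^2\Big),$$

a contradiction.

*Case 2: the $N_i$ are even.* As $2e>\frac12$, some row has $N_i=0$, and this row is unique. After a cyclic renumbering it is row 1. For $i\ge2$ let $\varphi_i=\mu_2+\dots+\mu_i$ and $g_i=\rho_1-\rho_i+1-\varphi_i$, and let $\nu=1-\mu_1$. The $g_i$ are integral functions, and

$$\frac12\Big(1-\sum_i\mu_i^2\Big)=\sum_{i\ge2}\mu_i(1-\varphi_i)\le\nu-\frac{\nu^2}2,\qquad \alpha=\rho_1-\sum_{i\ge2}\mu_ig_i.$$

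Since $\sum_i\mu_i\bar\rho_i\ge(1-2\delta)\nu$, the violation implies $\nu<4\delta\le\frac13$. Also $\bar g_i\le\bar\rho_1+1-eN_i\le\bar\rho_1+2\delta$. Thus $\bar\alpha<0$ gives $\bar\rho_1<(\bar\rho_1+2\delta)/3$, that is, $\bar\rho_1<\delta$.

It follows that $\bar g_i<0$ if $N_i\ge4$. If $N_i=2$, then $\bar g_i<3\delta$, and $g_i$ is some $x_k-y_{k'}$ plus an integer. By (7), $\bar g_i$ is then positive only if $g_i=x_k-y_k$ and $\bar g_i=\delta$. Let $i$ be the last row with $\bar g_i>0$, and write $g_i=x_k-y_k$. Then $\bar\alpha<0$ implies $\bar\rho_1<\delta\varphi_i$.

Now change only the coordinates $(w,\xi_k,\zeta_k)$ of our point, once to $(\delta,0,0)$ and once to $(0,\frac{1-\delta}2,\frac{1-\delta}2)$. Our point is the convex combination of these two points of $P$ with weights $\delta$ and $1-\delta$. At the first one $g_i=1$, so $\rho_1=\rho_i+\varphi_i\ge\varphi_i$. Hence $\bar\rho_1\ge\delta\varphi_i$, a contradiction. ∎

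## 4. Lower bounds for long paths

### 4.1. The sets

Let $T$ be a rooted ordered tree with leaves $1,\dots,n$ from left to right. A node may have a single child. Each node $v$ has a *marked leaf* $i(v)$ in its subtree and a *height* $H_v\in(0,1)$, which is larger than the heights of its children. We write $v^-$ for the parent of $v$, and $w(i)$ for the lowest common ancestor of leaves $i$ and $i+1$.

The path alternates between *peaks* $p_i=s_{2i-1}$ and *valleys* $q_i=s_{2i}$, with $q_0=q_n=0$. Its *ascents* are $a_i=p_i-q_{i-1}$ and its *descents* are $d_i=p_i-q_i$. There is an integer variable $z_v$ for each node, and we set $z_{v^-}=0$ when $v$ is the root. The polytope $P(T)$ is defined by

$$
\begin{aligned}
&0\le a_i\le1,\quad 0\le d_i\le1,\quad p_i\le1, && i\in[n], &&(8)\\
&0\le q_i\le z_{w(i)}, && i\in[n-1], &&(9)\\
&p_{i(v)}\ge z_v-1+H_v, && v\in T, &&(10)\\
&z_{v^-}\le z_v\le1, && v\in T. &&(11)
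\end{aligned}
$$

Thus $z_v=0$ holds the valleys between the children of $v$ at zero, while $z_v=1$ releases them and raises the marked peak to $H_v$. Constraints (11) define a full-dimensional integral polytope $O$.

To obtain the form (1)–(4), give each bound on a peak or a valley its own integer variable. This defines a set $Z$ with $\ell=2n$, $M=3n+|T|$ and finite bounds (3). Then $P(T)$ is a copy of $P\cap E$, where the difference set $E$ identifies the copies of each $z_v$, fixes to zero the variables in constant bounds, and imposes (11). By Lemma 2.3 and Proposition 2.1, *a sequence of rounds that fails to give the convex hull for $P(T)$ also fails for $P$.*

We study the inequality

$$A:=\sum_{i\in[n]}a_i\ \ge\ \sum_{v\in T}H_v\,(z_v-z_{v^-}).\tag{12}$$

A point violating (12) is called *deficient*. Let $F$ be the convex hull of the mixed-integer points of $P(T)$ at which (12) is tight.

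**Lemma 4.1.** *No mixed-integer point of $P(T)$ is deficient, and $F$ projects onto $O$.*

*Proof.* Let $z\in O$ be integer. The nodes $v$ with $z_v-z_{v^-}=1$ have disjoint subtrees. By (9), the valley preceding such a subtree is zero, and by (10) the ascents inside it sum to at least $H_v$. Equality holds in (12) if the peaks and inner valleys of each such subtree equal $H_v$ and all other continuous variables are zero. ∎

### 4.2. The number of rounds

Let $T_0$ be a single node. Given $N_r\ge2$, the root of $T_r$ has a single child, which in turn has $N_r$ children, each the root of a copy of $T_{r-1}$. The marked leaf of the root is the last leaf, and that of its child is the first leaf. Then $n=N_1\cdots N_r$ and $|T_r|\le3n$, so $M\le3\ell$.

The arguments below hold for any heights that depend only on the distance $h$ from the leaves. One may take $H_v=(h+1)/(2r+2)$.

**Lemma 4.2.** *For $T=T_r$, the polytope $F$ has codimension one.*

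*Proof.* This is clear for $r=0$. For $r\ge1$, let $H>H'>H''$ be the three largest values of the heights. The continuous variables can be parametrized by the pairs $(a,d)$ with $\sum a_i=\sum d_i$.

For $z=\mathbf 1$, the set $F$ contains all points with $d=(0,\dots,0,H)$, $a\ge0$ and $a_1\ge H'$. When $z$ is zero at the root only, it contains all points with $a=(H',0,\dots,0)$, $d\ge0$ and $d_n\ge H''$. So every continuous direction that leaves $A$ unchanged is parallel to $F$. Since $F$ projects onto $O$, the result follows. ∎

The next lemma is the pyramid argument of Cook, Kannan and Schrijver [4]; see also [7].

**Lemma 4.3.** *Let $Q$ be convex with $F\subseteq Q\subseteq P(T_r)$, and let $G\subseteq Q$ be a finite nonempty set of deficient points. Consider a family of inequalities valid for $F$, each of which is satisfied by some point of $G$. Then some deficient point of $Q$ satisfies all of them.*

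*Proof.* Move a point in the relative interior of $F$ slightly to the deficient side of (12). By Lemma 4.2, a small enough move leaves it in $\operatorname{conv}(F\cup\{g\})$ for every $g\in G$. ∎

In the next two proofs we show by induction on $r$ that a deficient point of $P(T_r)$ survives $r$ rounds. For $r=0$, take $p_1=0$ and $z_1=1-H_1$.

For the inductive step, let $Q$ and $Q'$ be obtained from $P(T_r)$ and $P(T_{r-1})$ by the first $r-1$ rounds. Let $F'$ and $O'$ refer to $T_{r-1}$. The face of $P(T_r)$ on which the two top variables vanish is the product of $N_r$ copies of $P(T_{r-1})$. On this face, (12) is the sum of the corresponding inequalities for the copies. Lemma 2.3 and convexity then give:

$(*)$ *A point of this product with one component in $Q'$ and all others in $F'$ belongs to $Q$. It is deficient if its component in $Q'$ is deficient.*

**Proposition 4.4.** *For every $r\ge0$ there is a set (1)–(4) with $\ell=2^{r+1}$, $M\le3\ell$ and finite bounds such that $r$ rounds of mixing cuts do not give $\operatorname{conv}(Z)$.*

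*Proof.* Take $N_1=\dots=N_r=2$. Let $g'\in Q'$ be deficient. The origin lies in $F'$, so $g_1=(g',0)$ and $g_2=(0,g')$ are deficient points of $Q$. Let $V\subseteq F$ consist of one point over each integer $z\in O$, with $0\in V$. Fix an inequality $\alpha\ge0$ of the form (5) for $Q$, and put $\beta=\sum_{g\in V}\alpha(g)$.

**Claim:** $\alpha(g_j)\ge-2\beta$ for some $j\in\{1,2\}$.

*Proof of claim.* For $\theta\in(f_{i-1},f_i]$ define $\rho^\theta=W-\psi_i-\theta$. These functions are nonnegative on $Q$, and

$$\alpha=\int\rho^\theta\,d\theta-\tfrac12,$$

where the integral is over the interval $(f_0,f_m]$ of length one. In particular $\alpha\ge-\frac12$ on $Q$, so we may assume $\beta<1$.

At a mixed-integer point $g$, the fractional part of $\rho^\theta(g)$ is that of $W(g)-\theta$, which is uniformly distributed on $[0,1)$. Hence $\alpha(g)=\int\lfloor\rho^\theta(g)\rfloor\,d\theta$. Call $\theta$ *good* if $\rho^\theta<1$ on $V$. The other values of $\theta$ have total measure at most $\beta$.

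If $\theta$ and $\theta'$ are good, then $\rho^\theta-\rho^{\theta'}$ is an affine function of $z$ whose values on $V$ lie in $(-1,1)$ and differ by integers. So it takes at most two values on the integer points of $O'\times O'$. An affine function depending on both factors takes at least three. Therefore each such difference depends on at most one factor.

Fix a good $\theta_0$. If $\rho^\theta-\rho^{\theta_0}$ depended on the first factor and $\rho^{\theta'}-\rho^{\theta_0}$ on the second, with $\theta,\theta'$ good, then $\rho^\theta-\rho^{\theta'}$ would depend on both. Hence there is a factor $j$ on which none of these differences depends. Consequently $\Delta=\rho^\theta(g_j)-\rho^\theta(0)$ is the same for all good $\theta$.

For good $\theta$, the value $\rho^\theta(0)$ is the fractional part of $W(0)-\theta$. Its infimum over the good values is thus at most $\beta$, and its integral over them is at least $\frac12-\beta$. As $\rho^\theta(g_j)\ge0$, we get $\Delta\ge-\beta$. Integrating over the good values only gives $\alpha(g_j)\ge(\frac12-\beta)-\beta-\frac12=-2\beta$. This proves the claim.

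By the claim, every inequality (5) is satisfied by one of the two deficient points

$$\frac{g_j+2\sum_{g\in V}g}{1+2|V|}\in Q,\qquad j=1,2.$$

Lemma 4.3 completes the induction. ∎

**Proposition 4.5.** *For all positive integers $k_1,\dots,k_r$ there is a set (1)–(4) with $\ell=2^{r+1}r!\,k_1\cdots k_r$, $M\le3\ell$ and finite bounds such that successive rounds with $2^{k_1},\dots,2^{k_r}$ terms do not give $\operatorname{conv}(Z)$.*

*Proof.* Take $N_j=2jk_j$, and write $N=N_r$. By induction $Q'$ contains a deficient point. Taking convex combinations with $F'$, which projects onto $O'$, we see that $Q'$ contains a deficient point over every interior point of $O'$.

For $j=0,\dots,2r-1$, consider the incidence vector of the nodes of $T_{r-1}$ of depth at least $j$. Let $L$ be the set of these $2r$ integer points of $O'$. Their average lies in the interior of $O'$. Call a set $S\subseteq L^N$ *full* if its projection on some factor is all of $L$.

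If $S$ is full, then $\operatorname{conv}(S)$ contains a point having the average of $L$ as one of its components. By $(*)$ there is a deficient point $g_S\in Q$ whose $z$-part lies in $\operatorname{conv}(S)$. Let $G$ consist of one such point for each full $S$.

A set that is not full has at most $(2r-1)^N<2^{-k_r}(2r)^N$ elements. So if $2^{k_r}$ convex sets cover $L^N$, one of them contains a full set $S$, and every cut from this disjunction is satisfied by $g_S$. Lemma 4.3 completes the induction. ∎

With the heights suggested above, all data are multiples of $1/(2r+2)$. These sets therefore have extended formulations of size $O(\ell\log\ell)$ by [2].

### 4.3. The integrality gap

The violations found in §4.2 may be very small. We now show that after one round they can be large. In this subsection the difference constraints $E$ are part of the instance.

**Proposition 4.6.** *Let $D\ge2$ and $k\ge\log D$ be integers, and let $N\ge D\max\{D,k+1\}$ be even. There are a set (1)–(4), with $\ell=2N^{D-1}$ and $M\le3\ell$, and a difference set $E$ with the following property. The minimum of the nonnegative objective $A$ over $Z\cap E$ is positive, and is at least $D/9$ times its minimum over $\mathcal M(P\cap E)\cap\mathcal D_{2^k}(P\cap E)$.*

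For $k=D^2$ and $N=2D^3$, the number of terms is superpolynomial in $\ell$ and the gap is $\Omega(\log\ell/\log\log\ell)$.

*Proof.* Let $T$ be the complete $N$-ary tree with $D$ levels, and let $|v|$ be the number of leaves in the subtree of $v$. For an internal node $v$, split these leaves into a left half and a right half, and let $i(v)$ be the last leaf of the left half. Put $\omega=D^{-n}$, $\varepsilon=\omega^2/(9n)$ and $H_v=\varepsilon|v|$. Add to $E$ the equations $z_i=1$ for all leaves $i$. By Lemma 4.1, the mixed-integer minimum of $A$ is $\varepsilon n$.

Toss an independent coin at each node, with probability of heads $1/(h+1)$ at distance $h$ from the leaves. Set $z_v=1$ if $v$ or one of its ancestors shows heads, and $z_v=0$ otherwise. Then $\Pr[z_v-z_{v^-}=1]=1/D$ for every $v$, and every possible $z$ has probability at least $\omega$. Let $\bar z$ be the mean of $z$, so that $D\bar z$ is integer.

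For $i\le i'$, let $B[i,i']$ be the continuous vector with $a_i=d_{i'}=1$ and all other ascents and descents zero. It equals 1 from $p_i$ to $p_{i'}$ and 0 elsewhere. Write $B_v$ for this vector when $i$ and $i'$ are the first and last leaves below $v$. Define

$$s^*=\sum_{v\text{ internal}}\frac{|v|}NB_v+\frac{3n}DB[1,n]+\frac5D\sum_{i\in[n]}B[i,i].$$

Then $A(s^*)=(D-1)n/N+8n/D\le9n/D$. By Lemmas 2.3 and 2.4, it suffices to show that $(\varepsilon s^*,\bar z)$ lies in $P(T)$ and satisfies every $2^k$-term cut.

Fix a disjunction. Partition the possible values of $z$ into $C_0=\{\mathbf 1\}$ and at most $2^k$ further nonempty classes $C_j$, each contained in one term. Let $\lambda_j$ be the probability of $C_j$ and $z^j$ the conditional mean. Then $\lambda_0=1/D$, $\lambda_j\ge\omega$, and the fractional entries of $z^j$ lie in $[\omega,1-\omega]$.

We will write $s^*=\sum_js^j$, where each $s^j$ has nonnegative entries, ascents and descents, and

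$$q^j_i=0\ \text{ if }z^j_{w(i)}=0,\qquad p^j_{i(v)}\ge\lambda_j|v|\ \text{ if }z^j_v=1.\tag{13}$$

This suffices. Each entry of $s^j$ is at most $A(s^*)\le9n$, so each entry of $\varepsilon s^j/\lambda_j$ is at most $\omega$. Since also $H_v\le\omega$, the points $(\varepsilon s^j/\lambda_j,z^j)$ lie in $P(T)$. Each belongs to one term, and their average with weights $\lambda_j$ is $(\varepsilon s^*,\bar z)$.

For $j\ge1$ let

$$U_j=\{v:z^j_v>0=z^j_{v^-}\},\qquad R_j=\{v\in U_j:z^j_v=1\},$$

and let $\pi_v=\sum_{j\ge1:\,v\in R_j}\lambda_j$. If $v\in R_j$, then $z_v-z_{v^-}=1$ throughout $C_j$, so $\pi_v\le1/D$. Moreover, all coins of $R_j$ show heads on $C_j$, so $R_j$ contains at most $\log(1/\lambda_j)$ internal nodes. Hence

$$\sum_{v\text{ internal}}\pi_v\le\sum_j\lambda_j\log(1/\lambda_j)\le k+1.\tag{14}$$

**Claim:** Put $\hat B_v=B_v$ for each leaf. For each internal $v$ there is a convex combination $\hat B_v$ of vectors $B[i,i']$, with $i$ in the left half and $i'$ in the right half of $v$, such that all ascents and descents of $\hat s=\sum_v\pi_v|v|\hat B_v$ are at most $5/D$.

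*Proof of claim.* Process the nodes from the leaves upward. When $v$ is reached, the total ascent placed in its left half is at most $|v|/(2D)$ from leaves and, by (14), at most $(k+1)|v|/N\le|v|/D$ from internal nodes. The half has total capacity $5|v|/(2D)$, so the amount $\pi_v|v|\le|v|/D$ still fits. The same holds for the descents in the right half, and we take the product of the two distributions. This proves the claim.

For $j\ge1$ define

$$s^j=\lambda_j\Big(\sum_{v\in U_j\text{ internal}}\frac{|v|}NB_v+\sum_{v\in R_j}|v|\hat B_v\Big).$$

Its positive valleys lie inside subtrees of nodes of $U_j$. A node with $z^j_v=1$ belongs to $R_j$ or is a proper descendant of a node of $U_j$. Thus (13) holds.

The remainder $s^0=s^*-\sum_{j\ge1}s^j$ is a nonnegative combination of the vectors $B_v$ plus

$$\frac{3n}DB[1,n]+\frac5D\sum_iB[i,i]-\hat s.$$

Its ascents and descents are nonnegative by the claim. The entries of $\hat s$ are at most $(1+N+\dots+N^{D-1})/D\le2n/D$. So all peaks and inner valleys of $s^0$ are at least $n/D=\lambda_0n$, and (13) holds for $j=0$. ∎

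### 4.4. An application: discrete lot-sizing with sales and stock bounds

Consider the model

$$I_t=I_{t-1}+x_t-v_t,\qquad 0\le I_t\le S_t,\qquad \underline v_t\le v_t\le\overline v_t,\qquad x_t\in\{0,1\},$$

with stock $I_t$, production $x_t$ and sales $v_t$, where $I_0=0$ and $\underline v_t\ge0$. Without the bounds $S_t$, one round of mixing gives the convex hull [10, §3.2].

**Corollary 4.7.** *The conclusions of Propositions 4.4 and 4.5 hold for instances of this model with at most $9\ell$ periods.*

*Proof.* Start from the set $Z$ of §4.1. Split the continuous variables into equal consecutive copies, so that the path has $M$ nodes and node $j$ carries exactly one integer variable $z_j$. All variables of $P(T)$ lie in $[0,1]$. After adding a redundant bound, the constraint at node $j$ therefore reads $b_j\le s_j-z_j\le c_j$, with $b_j\ge-1$ and $c_j\in\{0,1\}$. Put $c_0=z_0=0$ and $\kappa_j=2+c_{j-1}-c_j$.

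Use three periods for each node. In periods $3j-2$ and $3j-1$ there are no sales and the stock bound is 4. In period $3j$ the sales lie between $\kappa_j+l_j\ge0$ and $\kappa_j+u_j$, and the stock bound is $c_j-b_j$. If production in these periods is $(1,\,1-z_{j-1},\,z_j)$ and $v_{3j}=\kappa_j+s_j-s_{j-1}$, then $I_{3j}=c_j-s_j+z_j$.

In terms of cumulative sales and cumulative production $Y_t$, the model is a network-dual set. The production pattern above amounts to $Y_{3j-2}-Y_{3j-3}=1$ and $Y_{3j-1}=2j$, with $z_j=Y_{3j}-2j$. Together with $E$, these equations define a difference set whose intersection with the linear relaxation is a copy of $P(T)$. Now apply Lemma 2.3 and Proposition 2.1. ∎

## 5. An upper bound

We now show that the product form of Proposition 4.5 is the right one.

**Proposition 5.1.** *Assume that the bounds (3) are finite, and let $\Sigma=M+2\ell$. Let $k_1,\dots,k_r$ be positive integers with $\ell<(k_1+1)\cdots(k_r+1)$. Then successive rounds with $\Sigma^{11k_1},\dots,\Sigma^{11k_r}$ terms give $\operatorname{conv}(Z)$.*

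The idea is to cut the path at a few places, using a disjunction on each term of which the same Lagrange multipliers are optimal.

We may assume $Z\ne\varnothing$. Add the redundant bounds $l_1+\dots+l_t\le s_t\le u_1+\dots+u_t$. An *atom* is a constant, or an integer variable plus a constant. The constraints at node $t$ read $L_t(z)\le s_t\le U_t(z)$, where $L_t$ is a maximum and $U_t$ a minimum of atoms. There are $\Sigma$ atoms in total.

For an interval $I\subseteq[\ell]$, let $Z_I$ be the mixed-integer set defined by the nodes of $I$ and the edges between them, so that $Z_{[\ell]}=Z$. Let $\phi_I(\gamma,z)$ be the minimum of $\gamma s$ subject to these constraints for fixed $z$.

Let $\Omega$ be the projection of $Z$ on the $z$-space. Fourier–Motzkin elimination and rounding show that $\Omega$ is the set of integer points of a difference set $E_0$. All values $\phi_I(\gamma,z)$ are finite for $z\in\Omega$.

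Split $I$ into $I'$, ending at $t-1$, and $I''$, starting at $t$. Given $\lambda\in\mathbb R$, let $\gamma'$ and $\gamma''$ be the two parts of $\gamma$, with $\lambda$ added to $\gamma_{t-1}$ and subtracted from $\gamma_t$. Put $\kappa=\min\{\lambda l_t,\lambda u_t\}$. Then $\gamma s\ge\gamma's'+\gamma''s''+\kappa$ on $P$.

**Lemma 5.2.** *The set $\Omega$ can be covered by at most $\Sigma^5$ difference sets $E$, each with a multiplier $\lambda$ such that*

$$\phi_I(\gamma,z)=\phi_{I'}(\gamma',z)+\phi_{I''}(\gamma'',z)+\kappa\qquad\text{for all }z\in\Omega\cap E.\tag{15}$$

*Proof.* For each $z\in\Omega$, linear programming duality gives a multiplier for which equality holds. A basic dual solution is a flow supported on a forest of the graph formed by $I$ and one extra node representing the bounds $L_k,U_k$. Hence $\lambda$ can be taken to be zero or, up to a sign determined by the side, the sum of $\gamma$ over an interval ending at $t-1$ or starting at $t$. There are at most $\ell+1\le\Sigma$ such values. Fix one of them.

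Let $[g^-,g^+]$ be the range of $s_{t-1}$ over the optimal solutions for $I'$, and $[h^-,h^+]$ the range of $s_t$ over those for $I''$. Let $[\sigma^-,\sigma^+]$ be the set of minimizers of $\lambda\sigma$ on $[l_t,u_t]$. Equality holds in (15) exactly when two optimal solutions can be joined by a step in $[\sigma^-,\sigma^+]$, that is, when

$$g^-+\sigma^-\le h^+\qquad\text{and}\qquad h^-\le g^++\sigma^+.\tag{16}$$

We compute $g^\pm$ by the clipping recursion familiar from total variation minimization on a chain [12]. Let $e$ be the first node of $I'$, and write $\gamma's'=\hat\gamma_es_e+\sum_{k>e}\hat\gamma_k(s_k-s_{k-1})$. Let $V_k$ be the minimum of the summands up to $k$, subject to the constraints of $\{e,\dots,k\}$, as a function of $s_k$. Denote its interval of minimizers by $[g_k^-,g_k^+]$. Each of $g_e^\pm$ is $L_e$ or $U_e$, according to the sign of $\hat\gamma_e$.

The function $V_k$ is obtained by taking the infimal convolution of $V_{k-1}$ with $\sigma\mapsto\hat\gamma_k\sigma$ on $[l_k,u_k]$, and then restricting to $[L_k,U_k]$. The first operation adds the intervals of minimizers. By convexity and feasibility, the second projects the result onto $[L_k,U_k]$. Thus, with constants $\delta_k^\pm$ that do not depend on $z$,

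$$g_k^\pm=\min\{U_k,\max\{L_k,g_{k-1}^\pm+\delta_k^\pm\}\}=\max\{L_k,\min\{U_k,g_{k-1}^\pm+\delta_k^\pm\}\}.$$

Suppose that $g_{k-1}^\pm$ is a minimum of maxima of atoms. By distributivity, the first expression has the same form, with one more maximum for each atom of $U_k$. So on $\Omega$ each of $g^\pm$ is a minimum of at most $\Sigma$ maxima of atoms. By the second expression, it is also a maximum of at most $\Sigma$ minima of atoms. The same holds for $h^\pm$ by symmetry.

Use the first representation on the left of each inequality in (16), and the second on the right. Each inequality becomes a union of at most $\Sigma^2$ conditions, each stating that a maximum of atoms is at most a minimum of atoms. For integer $z$ such a condition defines a difference set. This gives at most $\Sigma^4$ sets for each value of $\lambda$. ∎

*Proof of Proposition 5.1.* Let $Q_j$ be the set obtained after $j$ rounds. We show by induction that $Q_j$ satisfies every valid inequality for $Z_I$ whenever $|I|<(k_1+1)\cdots(k_j+1)$. For $j=0$ there is nothing to prove.

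Let $j\ge1$ and let $\gamma s+\eta z\ge\beta$ be valid for $Z_I$. Mark at most $k_j$ nodes of $I$ so that each remaining interval $J$ has fewer than $(k_1+1)\cdots(k_{j-1}+1)$ nodes. Apply Lemma 5.2 in turn to the at most $2k_j$ edges of $I$ incident with marked nodes. Each application refines a current set $E$, using the objective attached to $E$ on the interval that contains the next edge.

Each marked node $t$ now forms an interval by itself, with some objective coefficient $\gamma^t$. Refine once more according to an atom $\theta_t$ that attains $L_t$ if $\gamma^t\ge0$, or $U_t$ if $\gamma^t<0$. Finally, intersect with $E_0$. We obtain at most $\Sigma^{11k_j}$ difference sets covering $\Omega$.

Fix one of these sets $E$. Let $\gamma^J$ be its objectives on the unmarked intervals and $\kappa$ the sum of its constants, and define

$$R=\sum_J\gamma^Js^J+\sum_{t\text{ marked}}\gamma^t\theta_t(z)+\kappa.$$

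By construction, $\gamma s\ge R$ on $P$.

Let $N$ be the product of the sets $Z_J$, with the remaining integer variables unrestricted. This is a network-dual set. On $N\cap E$ we have $z\in\Omega$, so repeated use of (15) gives $R+\eta z\ge\phi_I(\gamma,z)+\eta z\ge\beta$. By Proposition 2.1, the inequality $R+\eta z\ge\beta$ holds on $\operatorname{conv}(N)\cap E$. By induction it then holds on $Q_{j-1}\cap E$, and so does $\gamma s+\eta z\ge\beta$. The latter is therefore a $\Sigma^{11k_j}$-term cut for $Q_{j-1}$. ∎

**Corollary 5.3.** *Consider all sets (1)–(4) with finite bounds, at most $\ell$ continuous variables and at most $3\ell$ integer variables, and let $\ell\to\infty$.*

*(i) For fixed $r$, the least $\tau$ such that $r$ rounds of $\tau$-term cuts always give the convex hull satisfies $\log\tau=\Omega(\ell^{1/r})$ and $\log\tau=O(\ell^{1/r}\log\ell)$.*

*(ii) For $\log^2\ell\le\log\tau\le\ell$, the worst-case number of rounds of $\tau$-term cuts is $\Theta(\log\ell/\log\log\tau)$.*

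*Proof.* Put $k=\lceil\log\tau\rceil$. By Proposition 4.5, $r$ rounds can fail if $2(2rk)^r\le\ell$. By Proposition 5.1, they succeed if $(k'+1)^r>\ell$, where $k'=\lfloor\log\tau/(11\log5\ell)\rfloor$. This gives (i). In the range of (ii) we have $k'=\Omega(\sqrt k)$, and $2rk\le k^2$ for $r\le\log\ell$. ∎

## 6. Concluding remarks and open questions

The two cases solved in [10] need one round and linearly many terms. Once constraints of both types (1) and (2) may occur along the whole path, one round needs exponentially many terms, and no fixed number of rounds brings this down to a polynomial. This does not exclude a description by sets that are simple in some other sense, such as having few continuous variables.

For polynomially many terms, with a large enough exponent, our bounds on the number of rounds are $\Omega(\log\ell/\log\log\ell)$ and $O(\log\ell)$. We do not know which is correct. The cuts used in §5 need not be mixing cuts, so we also do not know whether Proposition 4.4 is tight.

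Finally, Proposition 4.6 concerns a single round. It would be interesting to know how quickly the integrality gap decreases as further rounds are applied.
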